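\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rk}{\mathcal{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\1}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}
\title[Efficient prediction of functional data]{On efficient prediction of missing functional data under an unknown transformation}
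\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A curve $Y_t=f(t,X_t)$, with $X$ Gaussian and $f$ unknown, is recorded on a grid covering part of its domain. A missing value is to be reconstructed with the help of $J$ other fragments. Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari gave a predictor which is consistent, in an iterated limit, for continuous monotone transformations. We obtain consistency in the joint limit, for an unknown covariance and arbitrary measurable injective transformations. For increasing transformations of fractional processes of index $H<1$ with a parametric covariance, we obtain the rate $J^{-1/2}$ uniformly in the grid, and we show that this is impossible for $H>1$. When the covariance is known, a rank-based predictor attains the local minimax bound exactly: the whole unknown transformation costs as much as one real parameter.
\end{abstract}

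\maketitle

\section{Introduction}

Functional observations are random curves on an interval $\I$. In practice they are recorded on a grid $\pi_N$, and often only on a fragment $\Delta\subset\I$, which we take to be a finite union of nondegenerate closed intervals. The best reconstruction of a missing value $Y_t$ is then its conditional expectation given the observed part. It depends on the law of the curve, and has to be estimated from other curves $Y^1,\dots,Y^J$, themselves observed on fragments $\Delta_1,\dots,\Delta_J$.

Most of the literature estimates the best \emph{linear} reconstruction. See, for example, \cite{Kra} for a ridge approach, \cite{KL} for principal components and \cite{OH} for factor models. Nonlinear reconstruction was studied in \cite{ISSVV}, in the model
\begin{equation}\label{eq:model}
Y_s=f(s,X_s),\qquad s\in\I,
\end{equation}
where $X$ is Gaussian. Theorem 3.1 of that paper gives the optimal predictor for any bijective $f(s,\cdot)$. Theorem 3.2 shows that it can be estimated consistently if $f(s,\cdot)$ is continuous and monotone, provided that the sample size tends to infinity \emph{before} the grid is refined. For continuously differentiable $f(s,\cdot)$, Proposition 3.2 gives an error bound whose constants depend on the grid in an unspecified way. These results do not cover a grid that grows with the sample. The difficulty is that each new grid point brings a new unknown function, while the covariance matrix to be inverted becomes singular in the limit.

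For increasing $f$, \eqref{eq:model} is a Gaussian copula model. Its efficiency theory is well developed in fixed dimension \cite{KW,SAW}, where it is also known that the copula helps in estimating the margins \cite{CFT}. Prediction in high dimension, under sparsity, is treated in \cite{CZ}, and principal components of latent Gaussian curves in \cite{Dey}. We are not aware of a published grid-free rate, or of an efficiency result, for reconstruction in \eqref{eq:model}.

We improve on Theorem 3.2 and Proposition 3.2 of \cite{ISSVV} in three ways. First, we construct a predictor which is consistent however the sample size and the grid grow (Theorem \ref{thm:cons}). The covariance is unknown, and the transformations need be neither monotone nor continuous.

Second, we consider increasing transformations of processes that behave locally like a fractional Brownian motion of index $H$, observed with mesh $1/N$. For $H<1$ and a parametric covariance, the error is $O_p(J^{-1/2}+N^{-1/2})$, with no smoothness of $f$ in either variable (Theorem \ref{thm:rate}). For $H>1$, no predictor has this property (Theorem \ref{thm:smooth}).

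Third, for $H<1$ and a known covariance, we find the exact limit law of the smallest possible estimation error, together with a predictor that attains it and has no tuning parameter (Theorem \ref{thm:eff}). This is our main result. The limit is the same as in a submodel where $f$ is known up to one real parameter.

Section \ref{sec:cons} treats consistency and Section \ref{sec:memory} treats rates and efficiency. Appendix \ref{sec:prelim} collects the standard tools that we use, and the proofs are given in Appendix \ref{sec:proofs}.

\section{Prediction under an arbitrary injective transformation}\label{sec:cons}

Let $X$ be a centered Gaussian process with covariance $R$. Since $f$ absorbs any change of scale, we take $R(s,s)=1$. The finite grids $\pi_N$ increase with $N$ and contain a fixed point $t\notin\Delta$. The curve $Y$ is observed on $\Delta_N=\Delta\cap\pi_N$, and its independent copies $Y^j$ on $\Delta_j\cap\pi_N$. (To reconstruct a curve of the sample, one leaves it out.) Let $K$ be the set of those $j$ for which $Y^j_t$ is observed.

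We write $\F_D=\sigma(X_s:s\in D)$, which equals $\sigma(Y_s:s\in D)$ when each $f(s,\cdot)$ is Borel and injective. The conditional mean and variance of $X_t$ are denoted by $\hat X_t,\rho$ given $\F_\Delta$, and by $\hat X_{t,N},\rho_N$ given $\F_{\Delta_N}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$
f_t=f(t,\cdot),\qquad M_g(x,r)=\int_\R g(x+z\sqrt r)\phi(z)\,dz.
$$
As in \cite[Theorem 3.1]{ISSVV}, the optimal predictors are
$$
\hat Y_t=\E[Y_t|\F_\Delta]=M_{f_t}(\hat X_t,\rho),\qquad
\hat Y_{t,N}=\E[Y_t|\F_{\Delta_N}]=M_{f_t}(\hat X_{t,N},\rho_N).
$$

In this section the sets $\Delta_j$ are deterministic, and every two points of $\Delta_N\cup\{t\}$ are jointly observed on at least $J^*$ curves. Without monotonicity, ranks do not identify $X$. We use instead the fact that the maximal correlation of a Gaussian pair is attained by linear functions \cite{Lan}, in the spirit of the optimal transformations of \cite{BF}.

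List the points of $\bigcup_N\Delta_N$ in order of appearance as $s_1,s_2,\dots$, and put $s_0=t$, $m=\lceil\log(J^*+3)\rceil$ and $d=\min(m,|\Delta_N|)$. Cut $\R$ into $m+1$ cells at the first $m$ rationals of a fixed enumeration. Let $\mathcal S_m$ be the set of functions that are constant on each cell and bounded by $m$. The construction has three steps.

\begin{enumerate}
\item \textbf{Pairwise moments.} Let $\hat\E[\varphi(Y_{s_i})\psi(Y_{s_l})]$ be the sample average over the curves observed at both $s_i$ and $s_l$. Extend $\hat\E$ bilinearly to products of formal sums $\sum_i\psi_i(Y_{s_i})$.
\item \textbf{A proxy of $X_t$.} Let $\hat\varphi$ be the first component of a maximizer of
$$
\sum_{i=1}^d2^{-i}\,\hat\E[\varphi(Y_t)\psi_i(Y_{s_i})]
$$
over $\varphi,\psi_1,\dots,\psi_d\in\mathcal S_m$ with $\hat\E\varphi(Y_t)=0$, $\hat\E\varphi(Y_t)^2\le1$ and $\hat\E\psi_i(Y_{s_i})^2\le1$.
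\item \textbf{A proxy of the standardized $\hat X_t$.} Let $\hat U$ maximize $\hat\E[\hat\varphi(Y_t)U]$ over the sums $U=\sum_{i=1}^d\psi_i(Y_{s_i})$ with $\psi_i\in\mathcal S_m$ and $\hat\E U^2\le1$. Let $\hat q$ be the smaller of the maximal value and $1-1/m$.
\end{enumerate}
Both problems are finite-dimensional and compact, and any measurable choice of maximizers may be used.

\begin{dfn}
Set
$$
Y_t^*=\frac{\sum_{j\in K}w_jY^j_t}{\sum_{j\in K}w_j},\qquad
w_j=\exp\left(-\frac{(\hat U-\hat q\,\hat\varphi(Y^j_t))^2}{2(1-\hat q^2)}\right).
$$
\end{dfn}

\begin{thm}\label{thm:cons}
Let $f(s,\cdot)$ be Borel and injective for every $s$, and let $\E|Y_t|<\infty$. Suppose that $|R(t,s_i)|<1$ for $i\ge1$ and that $\F_{\Delta_N}$ increases to $\F_\Delta$. Then $Y^*_t\to\hat Y_t$ in probability as $\min(N,J^*)\to\infty$.
\end{thm}

\begin{rem}
The condition on $R$ only excludes that $\pm X_t$ is one of the observed latent values. The covariance matrices of the observed values may be singular, and the case $\rho=0$ is included.
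\end{rem}

\section{Rates and efficiency for processes with memory}\label{sec:memory}

From now on $\I$ is compact and $\pi_N=\I\cap N^{-1}\mathbb Z$, with $N$ a power of two. Limits are taken along an arbitrary sequence on which both $J$ and $N$ tend to infinity.

Let $W^a$ be the Sobolev space on $\R$ with norm $\|\nu\|_a^2=(2\pi)^{-1}\int(1+\lambda^2)^a|\widehat\nu(\lambda)|^2d\lambda$, where $\widehat\nu(\lambda)=\int e^{-i\lambda s}\nu(ds)$. Write $\la R\nu,\nu'\ra=\iint R(s,u)\nu(ds)\nu'(du)$. A \emph{symbol of order $k$} is a smooth function whose $l$th derivative is $O((1+|\lambda|)^{k-l})$ for all $l\ge0$.

\begin{ass}\label{ass:X}
The process $X$ is defined on an open interval $I\supset\I$, where
$$
R(s,u)=\sigma(s)\sigma(u)\big[G(s-u)+B(s,u)\big],\qquad
\widehat G(\lambda)=(1+\lambda^2)^{-\alpha}(1+a(\lambda)).
$$
Here $\alpha=H+\frac12$ with $H>0$, the functions $\sigma>0$ and $B$ are smooth, and $a>-1$ is an even symbol of negative order. Moreover, $\la R\nu,\nu\ra>0$ for every nonzero $\nu\in W^{-\alpha}$ with compact support in $I$, and $X_t$ is not independent of $\F_\Delta$.
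\end{ass}

The last sentence gives $0<\rho<1$. We always work with a continuous version of $X$.

\begin{exa}\label{exa:models}
The fractional, bifractional and mixed fractional Brownian motions used in \cite[Section 4]{ISSVV} satisfy Assumption \ref{ass:X} with $H<1$, after standardization, whenever $\I\subset(0,\infty)$. Indeed, on $(0,\infty)^2$ their covariances are smooth up to positive multiples of terms $-|s-u|^{2\gamma}$, $0<\gamma<1$, whose Fourier transforms are positive multiples of $|\lambda|^{-1-2\gamma}$ away from the origin. The index $H$ is the smallest $\gamma$. In the first two cases, the Lamperti transform has an exponentially decaying covariance. Its spectral density is therefore analytic and almost everywhere positive, which gives $\la R\nu,\nu\ra>0$. This property passes to independent sums. Mat\'ern processes provide examples for every $H>0$.
\end{exa}

\begin{ass}\label{ass:O}
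The sets $\Delta_j$ are independent copies of a random fragment $O$, independent of the curves. Each point of $\I$ has a neighborhood in $\I$ that is contained in $O$ with positive probability.
\end{ass}

No curve has to be complete, and all fragments may be short. Finally, fix $p>2$ and $L>0$. Let $\mathcal M=\mathcal M(p,L)$ be the class of all $f$ such that each $f(s,\cdot)$ is strictly increasing and $\E|Y_t|^p\le L$.

\subsection{A rate which does not depend on the grid}

By Assumption \ref{ass:O}, there are finitely many $\chi_i\in C_c^\infty(I)$ that sum to one near $\I$ and are such that $A_i=\I\cap\operatorname{supp}\chi_i$ is a nondegenerate interval with $\P(A_i\subset O)>0$. With $K_i=\{j:A_i\subset\Delta_j\}$, define the proxies
\begin{equation}\label{eq:proxy}
\tilde X_s=\sum_i\chi_i(s)\,\Phi^{-1}\left(\frac{1+\#\{j\in K_i:Y^j_s\le Y_s\}}{|K_i|+2}\right).
\end{equation}
These are essentially the proxies of \cite{ISSVV}, except that nearby points are ranked against the same curves.

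Let $\tilde R$ be a symmetric estimator of $R$, computed from a separate part of the sample. We require that, for each $\beta\in(\frac12,\alpha)$,
\begin{equation}\label{eq:plug}
\sup_{\nu,\nu'}\frac{|\la(\tilde R-R)\nu,\nu'\ra|}{\|\nu\|_{-\beta}\|\nu'\|_{-\alpha}}=O_p(J^{-1/2}),
\end{equation}
uniformly in $f$, where $\nu,\nu'$ range over the finitely supported signed measures on $\I$.

\begin{rem}
Condition \eqref{eq:plug} is trivial if $R$ is known. In the families of Example \ref{exa:models}, it holds when a root-$J$ consistent rank estimator of the parameter is plugged in. Indeed, differentiating in the parameter produces at worst terms $|s-u|^{2\gamma}\log|s-u|$. Near the true parameter, their localized Fourier transforms are uniformly $O(|\lambda|^{-\alpha-\beta})$. For fractional Brownian motion, say, one may invert $R(s,2s)=2^{H-1}$ using Kendall's tau of a jointly observed pair $(Y_s,Y_{2s})$.
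\end{rem}

\begin{dfn}
Let $\tilde\mu=(\tilde\mu_s)_{s\in\Delta_N}$ and $\tilde\rho$ be the Gaussian prediction weights and the conditional variance for $X_t$ computed from $\tilde R$. Let $\tilde f=\tilde Q\circ\Phi$, where $\tilde Q$ is the empirical quantile function of $(Y^j_t)_{j\in K}$. Set
$$
\tilde Y_t=M_{\tilde f}\Big(\sum_{s\in\Delta_N}\tilde\mu_s\tilde X_s,\ \tilde\rho\Big),
$$
and $\tilde Y_t=0$ if this is undefined. If $N>J$, the predictor is computed on the finest grid $\pi_{N'}$ with $N'\le J$.
\end{dfn}

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:X} and \ref{ass:O} hold with $H<1$, and suppose \eqref{eq:plug}. Then, uniformly over $f\in\mathcal M$,
$$
\tilde Y_t-\hat Y_{t,N}=O_p(J^{-1/2})\qquad\text{and}\qquad
\tilde Y_t-\hat Y_t=O_p(J^{-1/2}+N^{-1/2}).
$$
\end{thm}

\subsection{An efficient predictor}

The proxies \eqref{eq:proxy} use the ranks at one time point only. We now use all ranks at once. Suppose that $R$ is known. Let $\Rk$ be the $\sigma$-algebra generated by the sets $\Delta_j$ and by the ordering, at each $s\in\pi_N$, of all the values observed at $s$, including $Y_s$ if $s\in\Delta_N$. The conditional law of the latent curves given $\Rk$ is a Gaussian law restricted to a polyhedral cone, and it does not involve $f$. This law underlies the rank likelihood of \cite{Hoff}, where it is simulated by Gibbs sampling.

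\begin{dfn}
Let $n=|K|$, and let $Y_{(k)}$ and $U_{(k)}$ be the order statistics of $(Y^j_t)_{j\in K}$ and $(\Phi(X^j_t))_{j\in K}$. Put $\check U_0=0$, $\check U_n=1$ and
$$
\check U_k=\E[U_{(k)}|\Rk]\quad(0<k<n),\qquad \check X=\E[\hat X_{t,N}|\Rk].
$$
Let $\check f(x)=Y_{(k)}$ for $\check U_{k-1}<\Phi(x)\le\check U_k$, and set $\check Y_t=M_{\check f}(\check X,\rho_N)$.
\end{dfn}

Let $\H$ be the closed linear span of $X_s$, $s\in\I$, with the $L^2(\Omega)$ inner product. Let $\Pi_D$ be the projection on the closed span of $X_s$, $s\in D$. The average $\bar\Pi$ of $\Pi_O$ over the law of $O$ is invertible (Lemma \ref{lmm:basic}). Put
$$
\zeta=X_t-\hat X_t,\qquad v=\la\bar\Pi^{-1}\zeta,\zeta\ra,\qquad
\dot M=\partial_xM_{f_t}(\hat X_t,\rho)>0.
$$

\begin{thm}\label{thm:eff}
Let Assumptions \ref{ass:X} and \ref{ass:O} hold with $H<1$.
\begin{enumerate}
\item[(i)] Uniformly over $f\in\mathcal M$,
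$$
\sqrt J\,(\check Y_t-\hat Y_{t,N})=\dot M\,Z_J+o_p(1),
$$
where $Z_J$ is independent of $Y$, does not depend on $f$, and converges in law to $N(0,v)$. If $N/J\to\infty$, the same holds with $\hat Y_t$ in place of $\hat Y_{t,N}$.
\item[(ii)] Fix any $f\in\mathcal M$, and put $f^\theta(s,x)=f(s,x+\theta\la\bar\Pi^{-1}\zeta,X_s\ra)$. Then, for every sequence of predictors $\bar Y$ and every $y>0$,
$$
\liminf\ \sup_{|\theta|\le J^{-1/4}}\P_{f^\theta}\big(\sqrt J\,|\bar Y-\hat Y_{t,N}|>y\big)\ \ge\ \P\big(\dot M\sqrt v\,|Z|>y\big),
$$
where $Z$ is standard normal and independent of $\dot M$.
\end{enumerate}
\end{thm}

By H\"older's inequality, the $f^\theta$ lie in a common class $\mathcal M(p',L')$ with $p'>2$. Hence $\check Y_t$ attains the bound in (ii), at every $f$ and for every $y$.

\begin{rem}
If the curves $Y^j$ are complete, then $v=\rho$, and $\dot M^2\rho\le\operatorname{Var}(Y_t|\F_\Delta)$ by the Cauchy--Schwarz inequality, with equality for affine $f_t$. The asymptotic variance of the estimation error is thus at most $1/J$ times the variance of the unavoidable prediction error. This is what an unknown intercept costs in a linear model. The reason is that a change of the margins other than a shift alters the size of the small increments of $X$, and a fine grid contains many such increments. Lemma \ref{lmm:ranks} makes this precise.
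\end{rem}

\subsection{Differentiable processes}

One might expect smoother curves to be easier to reconstruct. The next result shows that Theorems \ref{thm:rate} and \ref{thm:eff} fail for them, whatever the predictor.

\begin{thm}\label{thm:smooth}
Let Assumption \ref{ass:X} hold with $H>1$, and let $t$ be close enough to $\Delta$. Suppose that $R$ is known, that the curves $Y^j$ are complete, and that $N=J$. Then, for every $\kappa\in\big(\frac3{2H+4},\frac12\big)$ and every sequence of predictors $\bar Y$,
$$
\sup_f\P_f\big(|\bar Y-\hat Y_t|>J^{-\kappa}\big)\to1.
$$
The supremum is over those $f$ for which each $f(s,\cdot)$ is continuous and strictly increasing and $f_t$ is the identity. The same holds with $\hat Y_{t,N}$ in place of $\hat Y_t$.
\end{thm}

\begin{rem}
We do not determine the optimal rate for $H\ge1$, nor the optimal constant when the covariance has to be estimated.
\end{rem}

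\appendix
\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian variables and order statistics}
Let $\He_k$ be the monic Hermite polynomials. We use the following facts from \cite[Chapters 2--4]{Jan}. The Wick product $\wick{\xi_1\cdots\xi_k}$ of elements of $\H$ is a bounded linear function of $\xi_1\otimes\dots\otimes\xi_k$, is differentiated like an ordinary product, and satisfies
\begin{equation}\label{eq:mehler}
\E[\wick{X_{u_1}\cdots X_{u_k}}\,|\,X_s]=\He_k(X_s)\prod_lR(s,u_l).
\end{equation}
Wick products and constants span the $L^2$ space of a Gaussian family. If $(Z,Z')$ consists of independent standard normal pairs with correlation $r$ and $\Xi$ is square integrable, then $\E[\Xi(Z)\Xi(Z')]$ is a power series in $r$ with nonnegative coefficients.

A linear functional of a Gaussian vector conditioned on a convex set has a log-concave law \cite{Pre}. A tight family of log-concave laws has uniformly exponential tails \cite{Bor}.

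For uniform order statistics, the process $\sqrt n(U_{(\lceil nu\rceil)}-u)$ differs by $o_p(1)$ from minus the empirical process and converges weakly to a Brownian bridge. Its supremum norm is bounded in $L^2$, and the largest spacing is $O_p(n^{-1}\log n)$; see \cite{SW}. Also, for $\omega(u)=(u(1-u))^b$ with $0<b<\frac12$,
\begin{equation}\label{eq:weighted}
\E\max_{0<k<n}\frac{|U_{(k)}-k/n|}{\omega(k/n)}\le Cn^{-1/2}.
\end{equation}
To see this, write $U_{(k)}=S_k/S_{n+1}$ with exponential partial sums $S_k$, and recall that these ratios are independent of $S_{n+1}$. Doob's inequality on dyadic blocks gives $\E\max_{k\le n/2}|S_k-k|/\omega(k/n)\le C\sum_{2^l\le n}2^{l/2}(n2^{-l})^b\le C\sqrt n$. Together with $\E|S_{n+1}-n|\le C\sqrt n$, this handles $k\le n/2$. The other half is symmetric.

\subsection{Sobolev spaces}
Put $\la\lambda\ra=(1+\lambda^2)^{1/2}$, and let $g(D)$ be the Fourier multiplier with symbol $g$. Multiplication by $\psi\in C_c^\infty$ is bounded on each $W^a$. If $g$ has order $k$, the commutator $[g(D),\psi]$ is bounded from $W^a$ to $W^{a-k+1}$. The kernel of $g(D)$ is smooth off the origin and rapidly decreasing, and it is $O(|s|^{-1-k})$ if $k>-1$. In particular, it is integrable if $k<0$. See \cite[Chapter VI]{Ste}.

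Let $h=1/N$ be small. If $u\in W^\alpha$ vanishes on $\Delta_N$, then
\begin{equation}\label{eq:zeros}
\|u\|_{L^2(\Delta+[-h,h])}\le Ch^\alpha\|u\|_\alpha .
\end{equation}
This is the Bramble--Hilbert lemma \cite{DS}, applied on intervals of length $Ch$ containing $\lceil\alpha\rceil$ consecutive zeros each. If $\nu$ is finitely supported in $N^{-1}\mathbb Z$ and $\frac12<\beta\le\alpha$, then
\begin{equation}\label{eq:inverse}
\|\nu\|_{-\beta}\le CN^{\alpha-\beta}\|\nu\|_{-\alpha},
\end{equation}
because $\widehat\nu$ is $2\pi N$-periodic and $\sum_k\la\lambda+2\pi Nk\ra^{-2\beta}\le CN^{2\alpha-2\beta}\la\lambda\ra^{-2\alpha}$ for $|\lambda|\le\pi N$.

For finitely supported $\nu$ we write $\nu(X)=\sum_s\nu_sX_s$. By part (a) below, this extends by continuity in $W^{-\alpha}$.

\begin{lmm}\label{lmm:basic}
Under Assumption \ref{ass:X}, the following hold on compact subsets of $I$.
\begin{enumerate}
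\item[(a)] $\E\nu(X)^2=\la R\nu,\nu\ra\asymp\|\nu\|^2_{-\alpha}$.
\item[(b)] $\operatorname{Var}(X_s|X_{s-\tau},\dots,X_{s-k\tau})\le C|\tau|^{2H}$ for a fixed integer $k>H$.
\item[(c)] If $H<1$, then $1-|R(s,u)|\asymp1-R(s,u)\asymp|s-u|^{2H}$, and the derivatives of $R$ of order $l=1,2$ are $O(|s-u|^{2H-l})$.
\item[(d)] Under Assumption \ref{ass:O}, $\bar\Pi$ has a bounded inverse.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) The part of the form coming from $G$ is equivalent to $\|\nu\|_{-\alpha}^2$, and the part coming from $B$ is compact. Suppose that $\|\nu_k\|_{-\alpha}=1$ and $\la R\nu_k,\nu_k\ra\to0$. By lower semicontinuity and positivity, every weak limit of $\nu_k$ is zero. The $B$ part then tends to zero, and so does the $G$ part, a contradiction.

(b) By (a), the $k$th finite difference with step $\tau$ has variance at most $C\int\min(1,|\tau\lambda|)^{2k}\la\lambda\ra^{-2\alpha}d\lambda\le C|\tau|^{2H}$.

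(c) The first claim is (a) for $\nu=\delta_s\pm\delta_u$. The kernel $G''$ has a symbol of order $1-2H>-1$, which gives the case $l=2$. Taylor's formula with step $|s-u|/2$ then gives $l=1$.

(d) By (a), each $\xi=\nu(X)\in\H$ is the sum of the variables $(\chi_i\nu)(X)$, which lie in the range of $\Pi_{A_i}$ and have norm at most $C\|\xi\|$. Hence $\|\xi\|^2\le C\|\xi\|\sum_i\|\Pi_{A_i}\xi\|$. It remains to note that $\bar\Pi\ge\P(A_i\subset O)\Pi_{A_i}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section \ref{sec:cons}}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $\E'$ denote expectation over $Y$, the sample being fixed. Let $\epsilon$ be $m^2$ times the sum, over all pairs $0\le i,l\le d$ and all pairs of cells, of the absolute errors of the empirical frequencies. Then $|\hat\E[UV]-\E'[UV]|\le\epsilon$ for all sums $U,V$ with terms in $\mathcal S_m$. Moreover $\E\epsilon\le(m+1)^6/\sqrt{J^*}$, so that $m\epsilon=o_p(1)$.

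By injectivity, $X_s$ is a Borel function of $Y_s$. It is therefore an $L^2$-limit of variables $\psi(Y_s)$ with $\psi\in\bigcup_m\mathcal S_m$. After a slight shrinkage, and recentering in the case of $\varphi$, any fixed such approximations satisfy the constraints with probability tending to one. Put $r_i=R(t,s_i)$ and $q=\sqrt{1-\rho}$. Since $\hat X_{t,N}\to\hat X_t$ in $L^2$, we have $q>0$ if and only if some $r_i\ne0$.

\textbf{Step 1 (the proxies).} Let $q>0$. By the above, the first maximum is at least $\sum_i2^{-i}|r_i|-o_p(1)$. Write $\hat\varphi(Y_t)=a_0+a_1X_t+V$, where $V$ collects the Hermite terms of order at least two. Then $a_0=o_p(1)$ and $a_1^2+\E'V^2\le1+o_p(1)$. By \eqref{eq:mehler} and the Cauchy--Schwarz inequality, the maximum is at most
$$
\sum_i2^{-i}|r_i|\big(a_1^2+r_i^2(1-a_1^2)\big)^{1/2}+o_p(1).
$$
As $0<|r_i|<1$ for some $i$, this forces $a_1^2\to1$ in probability. Changing the signs of both $\hat\varphi$ and $\hat U$ does not alter $Y^*_t$, so we may take $a_1\ge0$. Thus
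\begin{equation}\label{eq:phi}
\E'(\hat\varphi(Y_t)-X_t)^2=o_p(1),\qquad\frac1{|K|}\sum_{j\in K}(\hat\varphi(Y^j_t)-X^j_t)^2=o_p(1).
\end{equation}
The second statement follows from the first by comparing with a fixed step function close to $f_t^{-1}$, and using the bound $\epsilon$ and the law of large numbers.

Uniformly over feasible $U$, we now have $\hat\E[\hat\varphi(Y_t)U]=\E'[\hat X_tU]+o_p(1)$ and $\E'U^2\le1+\epsilon$. Since $\hat X_t/q$ can be approximated by feasible sums, $\hat q\to q$ and $\E'(\hat U-\hat X_t/q)^2\to0$ in probability. If $q=0$, then $Y_t$ is independent of $\F_\Delta$, so that $\hat q=o_p(1)$, while $\hat U=O_p(1)$.

\textbf{Step 2 (the case $q<1$).} Put
$$
w_j^0=\exp\left(-\frac{(\hat X_t/q-qX^j_t)^2}{2(1-q^2)}\right)\ \text{ if }q>0,\qquad w^0_j=e^{-\hat U^2/2}\ \text{ if }q=0.
$$
By Step 1 and the constraint $\hat\E\hat\varphi(Y_t)^2\le1$, the average of $|w_j-w_j^0|$ is $o_p(1)$. The weights lie in $[0,1]$ and $Y_t$ is integrable, so the same holds for the average of $|w_j-w^0_j||Y^j_t|$. As a function of $x=X^j_t$, the product $w_j^0\phi(x)$ is proportional to the $N(\hat X_t,\rho)$ density. The law of large numbers, applied to the numerator and the denominator, gives $Y^*_t\to M_{f_t}(\hat X_t,\rho)$.

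\textbf{Step 3 (the case $q=1$).} Here $\hat Y_t=Y_t$, and we use the covering argument from kernel regression \cite{DW}. Put $b^2=1-\hat q^2$, $x=\hat q\hat\varphi(Y_t)$ and $x_j=\hat q\hat\varphi(Y^j_t)$. We have $1/m\le b^2=o_p(1)$ and $\hat\E(\hat U-x)^2\le b^2$. Hence $\hat U-x=O_p(b)$. On the event $|\hat U-x|\le Ab$,
$$
\bar w_j:=\frac{w_j}{\sum_lw_l}\le C_A\,\Omega_j(x),\qquad
\Omega_j(x)=\frac{e^{-(x-x_j)^2/(4b^2)}}{\#\{l:|x_l-x|\le b\}}.
$$
Cutting $\R$ into intervals of length $b$ shows that $\sum_{i\in K}\Omega_j(x_i)(1+|x_i-x_j|/b)\le C$ for every $j$. Given the sample, the law of $x$ is within $\epsilon$ in total variation of the empirical law of the $x_i$. By Markov's inequality,
$$
\sum_j\bar w_j|x_j-x|=O_p(b),\qquad\sum_j\bar w_jz_j=O_p\Big(\frac1{|K|}\sum_jz_j\Big),
$$
uniformly over nonnegative $z_j$ determined by the sample. For a function $g$ with Lipschitz constant $\ell$,
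$$
|Y^j_t-Y_t|\le|f_t-g|(X^j_t)+|f_t-g|(X_t)+\ell\big(|X^j_t-x_j|+|x_j-x|+|x-X_t|\big).
$$
With \eqref{eq:phi}, this gives $|Y^*_t-Y_t|\le O_p(\E|f_t-g|(X_t))+o_p(1)$. Since $\E|f_t-g|(X_t)$ can be made arbitrarily small, the proof is complete.
\end{proof}

\subsection{Proofs for Section \ref{sec:memory}}

By Lemma \ref{lmm:basic}(a), $\hat X_t=\mu(X)$ and $\hat X_{t,N}=\mu_N(X)$, where $\mu,\mu_N\in W^{-\alpha}$ are supported in $\Delta$ and $\Delta_N$. When $H<1$, we fix $\beta$ such that
$$
\max(H,\tfrac12)<\beta<\tfrac{1+H}2 .
$$
The first lemma shows that the weights are bounded in $W^{-\beta}$. The second shows that this is enough to control the errors of the proxies. The first proof combines Wiener--Hopf factorization \cite{Esk} with the duality argument used for superconvergence of kernel interpolation \cite{KSW}.

\begin{lmm}\label{lmm:weights}
Let Assumption \ref{ass:X} hold.
\begin{enumerate}
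\item[(a)] $\|\mu-\mu_N\|_{-\alpha}\le CN^{-1/2}$.
\item[(b)] If $H<1$, then $\|\mu_N-\mu_{N_0}\|_{-\beta}\le CN_0^{H-\beta}$ for $N\ge N_0$.
\item[(c)] Let $H>1$, let $t$ be close enough to an endpoint $e$ of $\Delta$, and put $\Delta^\tau=\Delta\setminus(e-\tau,e+\tau)$. Then $\E(\hat X_t-\E[X_t|\F_{\Delta^\tau}])^2\ge c\tau$ for some $c>0$ and all small $\tau$.
\end{enumerate}
\end{lmm}

\begin{proof}
The symbol $\log(1+a)$ has negative order, so it equals $\widehat\ell$ for an even $\ell\in L^1$. Put $g_\pm=(1\pm i\lambda)^{-\alpha}\exp(\widehat{\ell\1_{\R_\pm}})$. Then $\widehat G=g_+g_-$ and $|g_\pm|\asymp\la\lambda\ra^{-\alpha}$. Both $g_\pm(D)$ and its inverse preserve the property of being supported in the closed half-line $\R_\pm$.

Consider an endpoint of $\Delta$. After translation and reflection, it is the right endpoint $0$ of an interval of $\Delta$. Let $\psi\in C_c^\infty(I)$ be supported in an interval around $0$ containing no other endpoint. The distribution $\eta=\delta_t-\mu$ satisfies $R\eta=0$ on $\Delta$, that is, $G*(\sigma\eta)=-B(\sigma\eta)$ there. Hence $G*(\psi\eta)$ coincides on $\R_-$ with
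$$
y=-(\psi/\sigma)B(\sigma\eta)+[\widehat G(D),\psi/\sigma](\sigma\eta),
$$
and $\|y\|_{\alpha+1}\le C\|\eta\|_{-\alpha}\le C\sqrt\rho$. Applying $g_+(D)^{-1}$, we find that $g_-(D)(\psi\eta)$ equals $z=g_+(D)^{-1}y$ on $(-\infty,0)$. Since $\psi\mu$ is supported in $\R_-$, we obtain
\begin{equation}\label{eq:WH}
w:=g_-(D)(\psi\mu)=\big(\psi(t)k_-(\cdot-t)-z\big)\1_{\R_-},\qquad\|z\|_1\le C\sqrt\rho,
\end{equation}
where $k_-=g_-(D)\delta_0$, $\|\cdot\|_1$ is the $W^1$ norm, and $C$ does not depend on $t$.

(a) Choose one such $\psi$ for each endpoint, vanishing at $t$, so that they sum to one near $\Delta$. The derivative of $z\1_{\R_-}$ is an $L^2$ function plus a point mass. So \eqref{eq:WH} gives $|\widehat\mu(\lambda)|\le\la\lambda\ra^{\alpha-1}(C+k(\lambda))$ with $k\in L^2$. Let $\varrho_h$ be a standard mollifier supported in $[-h,h]$, $h=1/N$, and let $r=\min(\alpha,1)>\frac12$. If $\|u\|_\alpha\le1$ and $u=0$ on $\Delta_N$, then by \eqref{eq:zeros}
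\begin{align*}
|\mu(u)|^2&\le2\|\mu-\varrho_h*\mu\|^2_{-\alpha}+Ch^{2\alpha}\|\varrho_h*\mu\|_0^2\\
&\le C\int\min(1,h\la\lambda\ra)^{2r}\la\lambda\ra^{-2}(1+k(\lambda)^2)\,d\lambda\le Ch.
\end{align*}
By duality, $\mu$ is within $C\sqrt h$ of the measures on $\Delta_N$. By Lemma \ref{lmm:basic}(a), $\mu_N$ is the nearest one up to a constant factor.

(b) By (a) and \eqref{eq:inverse}, $\|\mu_{2N}-\mu_N\|_{-\beta}\le CN^{\alpha-\beta-1/2}=CN^{H-\beta}$. Sum over the powers of two.

(c) Now fix $\psi$ equal to one near $0$, and let $t\downarrow0$. The function $k_-$ is the convolution of $|s|^{\alpha-1}e^s\1_{s<0}/\Gamma(\alpha)$ with the sum of $\delta_0$ and an integrable function on $\R_-$. As $\alpha>1$, it is continuous and $k_-(-t)\sim t^{H-1/2}/\Gamma(\alpha)$. On the other hand, $|z(0)|\le C\sqrt\rho\le Ct^H$ by Lemma \ref{lmm:basic}(b). Thus $w(0-)\ne0$ for small $t$. If $\nu$ is supported in $\Delta^\tau$, then $g_-(D)(\psi\nu)$ vanishes on $(-\tau,0)$. Therefore $C\|\mu-\nu\|^2_{-\alpha}\ge\int_{-\tau}^0w^2\sim w(0-)^2\tau$.
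\end{proof}

Until the proof of Theorem \ref{thm:smooth}, Assumptions \ref{ass:X} and \ref{ass:O} hold with $H<1$.

\begin{lmm}\label{lmm:noise}
Uniformly over deterministic, finitely supported $\nu$ on $\I$,
$$
\nu(\tilde X-X)=O_p\big(J^{-1/2}\|\nu\|_{-\beta}\big).
$$
\end{lmm}

\begin{proof}
It suffices to treat one term of \eqref{eq:proxy}, conditionally on $K_i$. Its cardinality $n$ is of order $J$ with probability tending to one. The argument of $\Phi^{-1}$ is $V_s+\epsilon_s$, where $V_s=\Phi(X_s)$ and
$$
\epsilon_s=\frac1{n+2}\Big(\sum_{j\in K_i}(\1_{X^j_s\le X_s}-V_s)+1-2V_s\Big).
$$
We consider these on a compact interval in $I$ containing $\operatorname{supp}\chi_i$ in its interior. The paths are continuous and the marginals have no atoms, so the bracketing Glivenko--Cantelli theorem \cite[Theorem 19.4]{vdV}, applied given $X$, yields $\sup_s|\epsilon_s|=o_p(1)$. Also, $V$ stays in a compact subset of $(0,1)$ outside an event of arbitrarily small probability. We may therefore replace $\Phi^{-1}$ by a fixed $\vartheta\in C_c^\infty(\R)$ and study $e_s=\sqrt n\,[\vartheta(V_s+\epsilon_s)-\vartheta(V_s)]$.

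\textbf{Step 1 (the covariance of $e$).} The variable $e_s$ is a fixed function of $X_s$ and the $X^j_s$. Hence $\E e_se_u=\Lambda(R(s,u))$, where $\Lambda(r)=\sum_k\gamma_kr^k$ with $\gamma_k\ge0$. Given $X$, the summands of $\epsilon$ are independent and centered, so $\Lambda(1)\le C$. For a pair of points with any correlation $r\in[0,1]$, the two indicators differ with probability $\pi^{-1}\arccos r$. Since
$$
|e_s-e_u|\le C\sqrt n\,\big(|\epsilon_s-\epsilon_u|+|V_s-V_u||\epsilon_u|\big),
$$
we get $\Lambda(1)-\Lambda(r)\le C\sqrt{1-r}$, uniformly in $n$. Taking $r=1-1/k$ gives $\sum_{k'\ge k}\gamma_{k'}\le Ck^{-1/2}$. Summing over dyadic blocks, $|\Lambda^{(l)}(r)|\le C(1-|r|)^{1/2-l}$ for $l=1,2$. Lemma \ref{lmm:basic}(c) and the chain rule now give
$$
\E(e_s-e_u)^2\le C|s-u|^H,\qquad|\partial_s\partial_u\E e_se_u|\le C|s-u|^{H-2}.
$$
Consequently,
$$
|\E(e_{s+\delta}-e_s)(e_{u+\delta}-e_u)|\le C\min(\delta^H,\delta^2|s-u|^{H-2}).
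$$
As $H<1$, the integral of the right-hand side in $u$ is $O(\delta^{1+H})$.

\textbf{Step 2 (duality).} Let $\E Z^2\le1$, and put $y(s)=\E[Ze_s]$ and $y_\delta=y(\cdot+\delta)-y$. Then $y$ is continuous and bounded by $C$. By the Cauchy--Schwarz inequality and Schur's test,
$$
\int y_\delta^2=\E\Big[Z\int y_\delta(s)(e_{s+\delta}-e_s)\,ds\Big]\le C\delta^{(1+H)/2}\Big(\int y_\delta^2\Big)^{1/2}.
$$
So $\int y_\delta^2\le C\delta^{1+H}$. Since $2\beta<1+H<2$, the description of $W^\beta$ by differences gives $\|\chi_iy\|_\beta\le C$. Thus $|\E[Z\,\nu(\chi_ie)]|=|\nu(\chi_iy)|\le C\|\nu\|_{-\beta}$. Taking the supremum over $Z$ proves the lemma.
\end{proof}

Let $F$ be the distribution function of $Y_t$, and put $\Upsilon(u)=\Phi((\Phi^{-1}(u)-x)/\sqrt r)$. If $g$ is a nondecreasing step function and $F_g$ is the distribution function of $g(Z)$ for standard normal $Z$, then
\begin{equation}\label{eq:link}
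M_g(x,r)-M_{f_t}(x,r)=\int_\R\big[\Upsilon(F(y))-\Upsilon(F_g(y))\big]dy.
\end{equation}
We have $\Upsilon'(\Phi(z))=r^{-1/2}\phi((z-x)/\sqrt r)/\phi(z)$, so $\Upsilon'$ extends continuously to $(u,x,r)\in[0,1]\times\R\times(0,1)$. Moreover, $M_{f_t}$ is smooth on $\R\times(0,1)$, with derivatives bounded on compact sets uniformly over $\mathcal M$. By Lemma \ref{lmm:weights}(a), therefore,
\begin{equation}\label{eq:disc}
\hat Y_{t,N}-\hat Y_t=O_p(N^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
In view of \eqref{eq:disc}, it suffices to prove the first claim for $N\le J$. Then $J^{-1/2}N^{\alpha-\beta}\le J^{H-\beta}\to0$. By \eqref{eq:plug} and \eqref{eq:inverse}, with probability tending to one we have $\la\tilde R\nu,\nu\ra\ge c\|\nu\|_{-\alpha}^2$ for all $\nu$ on $\Delta_N$. For $\nu=\tilde\mu-\mu_N$, the normal equations give
$$
\la\tilde R\nu,\nu\ra=\la(\tilde R-R)(\delta_t-\mu_N),\nu\ra.
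$$
By Lemma \ref{lmm:weights}(b), $\delta_t-\mu_N$ is bounded in $W^{-\beta}$. Hence $\|\nu\|_{-\alpha}=O_p(J^{-1/2})$, and $\|\tilde\mu\|_{-\beta}=O_p(1)$ by \eqref{eq:inverse}. Conditioning on $\tilde R$ and using Lemma \ref{lmm:noise}, we find that
\begin{align*}
\tilde\mu(\tilde X)-\hat X_{t,N}&=\tilde\mu(\tilde X-X)+\nu(X),\\
\tilde\rho-\rho_N&=\la(\tilde R-R)\delta_t,\delta_t-\tilde\mu\ra-\la R\delta_t,\nu\ra
\end{align*}
are both $O_p(J^{-1/2})$. It remains to replace $f_t$ by $\tilde f$. By \eqref{eq:link}, this costs $O_p(1)\int|\tilde F-F|$, where $\tilde F$ is the empirical distribution function. Given $K$, the integral has mean at most $|K|^{-1/2}\int\sqrt{F(1-F)}\le C|K|^{-1/2}$, because $p>2$.
\end{proof}

We turn to Theorem \ref{thm:eff}. Call a sequence of random variables \emph{observable} if it differs by $o_p(1)$ from an $\Rk$-measurable sequence. Observable sequences form a linear space. A sequence that can be approximated arbitrarily well in probability by observable ones is observable.

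Let $\mathcal L$ be the Hilbert space of square integrable functions $S$ of $O$ and $(X_s)_{s\in O}$ with $\E[S|O]=0$. For $S\in\mathcal L$, put $\G_JS=J^{-1/2}\sum_jS(\Delta_j,X^j)$, so that $\E(\G_JS)^2=\E S^2$. By Lemma \ref{lmm:basic}(d), $\mathcal T=\{\Pi_O\xi:\xi\in\H\}$ is a closed subspace of $\mathcal L$. It consists of the scores of the models in which $X$ has an unknown mean. The next lemma says that these are the only directions that the ranks fail to see.

\begin{lmm}\label{lmm:ranks}
\begin{enumerate}
\item[(a)] If $S\in\mathcal T$, then $\G_JS$ differs by $o(1)$ in $L^2$ from a variable which, given $\Rk$, is centered normal with bounded variance.
\item[(b)] If $S\in\mathcal L$ is orthogonal to $\mathcal T$, then $\G_JS$ is observable.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Let $S=\Pi_O\xi$, and write $X^0=X$ and $\Delta_0=\Delta$. Condition on the fragments. The variable $\Sigma=\sum_{j=0}^J(\Pi_{\Delta_j\cap\pi_N}\xi)(X^j)$ has the same covariance $\la\xi,X_s\ra$ with every $X^j_s$ for which $s\in\Delta_j\cap\pi_N$. It is therefore independent of the differences between such values at a common $s$, and these determine the ranks. Since $\Pi_{O\cap\pi_N}\xi\to\Pi_O\xi$ in $L^2$, the variable $\Sigma/\sqrt J$ has the required properties.

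(b) The set $\mathcal N$ of those $S\in\mathcal L$ for which $\G_JS$ is observable is a closed subspace. We show that $\mathcal N^\perp\subset\mathcal T$. All time points below are dyadic, and we put $o_s=\1_{s\in O}/\P(s\in O)$.

\textbf{Step 1 (elements of $\mathcal N$).} Let $D\subset\I$ be finite, let $\mathcal E\subset\{D\subset O\}$ be an event determined by $O$, and let $\Psi\in C_c^\infty(\R^D)$. For $s\in D$, let $\hat V^j_s$ be the rank of $Y^j_s$ in the sample, divided by one plus the number of curves of the sample observed at $s$. For large $N$, the statistic
$$
J^{-1/2}\sum_j\1_{\mathcal E}(\Delta_j)\big[\Psi\big((\Phi^{-1}(\hat V^j_s))_{s\in D}\big)-\E\Psi(X_D)\big]
$$
is $\Rk$-measurable. The function $\Psi\circ\Phi^{-1}$ is smooth on $[0,1]^D$, and $\max_j|\hat V^j_s-\Phi(X^j_s)|=O_p(J^{-1/2})$. A first order Taylor expansion thus leaves a double sum with bounded kernel. By the projection theorem for $U$-statistics \cite[Theorem 12.3]{vdV}, the statistic equals $\G_JS_{\mathcal E,\Psi}+o_p(1)$, where
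$$
S_{\mathcal E,\Psi}=\1_{\mathcal E}\big(\Psi(X_D)-\E\Psi(X_D)\big)-\P(\mathcal E)\sum_{s\in D}o_s\Psi_s(X_s).
$$
Here $\Psi_s$ is the primitive of $x\mapsto\E[\partial_s\Psi(X_D)|X_s=x]$ with $\E\Psi_s(X_s)=0$. So $S_{\mathcal E,\Psi}\in\mathcal N$. The Gaussian Poincar\'e inequality gives $\E\Psi_s(X_s)^2\le\E\,\partial_s\Psi(X_D)^2$. By truncation, $S_{\mathcal E,\Psi}\in\mathcal N$ for polynomial $\Psi$ as well.

Now let $S\perp\mathcal N$, and put $c_k(s)=\E[So_s\He_{k+1}(X_s)]/(k+1)$. Take for $\Psi$ a Wick product and use \eqref{eq:mehler}. If $\P(\mathcal E)>0$, we obtain, for $u_0,\dots,u_k\in D$ not necessarily distinct,
\begin{equation}\label{eq:key}
\E\big[S\,\wick{X_{u_0}\cdots X_{u_k}}\,\big|\,\mathcal E\big]=\sum_{i=0}^kc_k(u_i)\prod_{l\ne i}R(u_i,u_l).
\end{equation}

\textbf{Step 2 ($c_k=0$ for $k\ge1$).} Take $\mathcal E=\{A\subset O\}$, where $A$ is one of the $A_i$. Choosing all points equal in \eqref{eq:key} shows that $c_k$ is continuous on the dyadic points of $A$. Let $u'\to u$ in $A$, and put $r=R(u,u')$ and $\xi'=(X_{u'}-X_u)/\sqrt{2-2r}$. For $s\ne u$, Lemma \ref{lmm:basic}(c) gives $\la\xi',X_s\ra=O(|u'-u|^{1-H})$. Hence the unit vectors $\xi'$ tend weakly to zero, and so does $\wick{(\xi')^2X_u^{k-1}}$. On the other hand, \eqref{eq:key} and multilinearity give
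$$
\E\big[S\,\wick{(\xi')^2X_u^{k-1}}\,\big|\,\mathcal E\big]=c_k(u)+c_k(u')r^{k-1}+\tfrac{k-1}2(1-r)c_k(u).
$$
The right-hand side tends to $2c_k(u)$. Thus $c_k(u)=0$.

\textbf{Step 3 (the first chaos).} Let $\nu$ be finitely supported. By \eqref{eq:key} with $k=0$ and Lemma \ref{lmm:basic}(a),
$$
|\nu(c_0)|\le\sum_i\big|\E[S\cdot(\chi_i\nu)(X)\,|\,A_i\subset O]\big|\le C\|\nu(X)\|.
$$
So there is $\xi\in\H$ with $c_0(s)=\la\xi,X_s\ra$. By \eqref{eq:key} and Step 2, $S-\Pi_O\xi$ is orthogonal to all the variables $\1_{\mathcal E}\wick{X_{u_0}\cdots X_{u_k}}$. These span $\mathcal L$, since the dyadic points are dense in $O$. Hence $S=\Pi_O\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
For $\xi\in\H$, put $Z_J(\xi)=\G_J(\Pi_O\bar\Pi^{-1}\xi)$. We take $Z_J=Z_J(\zeta)$, which converges to $N(0,v)$ by the central limit theorem. For $s\in A\subset\I$ with $\P(A\subset O)>0$, let
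$$
S_{A,s,x}=\frac{\1_{A\subset O}}{\P(A\subset O)}\cdot\frac{\Phi(x)-\1_{X_s\le x}}{\phi(x)}.
$$
Then $\E[S_{A,s,x}\Pi_O\xi]=\la X_s,\xi\ra$ for all $\xi\in\H$. So the projection of $S_{A,s,x}$ on $\mathcal T$ is $\Pi_O\bar\Pi^{-1}X_s$, whatever $x$ and $A$. By Lemma \ref{lmm:ranks}(b),
\begin{equation}\label{eq:obs}
\G_JS_{A,s,x}-Z_J(X_s)\quad\text{is observable.}
\end{equation}
Note that Steps 1 and 2 below do not involve $f$.

\textbf{Step 1 (the observed part).} Fix a dyadic $s\in\Delta$. By the delta method,
$$
\sqrt J(X_s-\tilde X_s)=\sum_i\chi_i(s)\,\G_JS_{A_i,s,x}\big|_{x=X_s}+o_p(1).
$$
The map $x\mapsto S_{A_i,s,x}$ is continuous in $\mathcal L$, and $X_s$ is independent of the sample. Rounding $x=X_s$ to a fine fixed lattice therefore changes the right-hand side arbitrarily little in probability. With probability tending to one, $X_s$ and the $\Rk$-measurable $\tilde X_s$ are rounded to the same point. By \eqref{eq:obs}, $\sqrt J(X_s-\tilde X_s)-Z_J(X_s)$ is observable.

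Hence $\sqrt J\mu_{N_0}(X-\tilde X)-Z_J(\hat X_{t,N_0})$ is observable for each fixed $N_0$. By Lemmas \ref{lmm:weights} and \ref{lmm:noise}, it differs from $\sqrt J\mu_N(X-\tilde X)-Z_J(\hat X_t)$ by $O_p(N_0^{H-\beta})$. Letting $N_0\to\infty$, we obtain $\Rk$-measurable $T_J$ with
$$
\sqrt J\hat X_{t,N}-T_J=Z_J(\hat X_t)+o_p(1).
$$
Given $\Rk$, the left-hand side has a log-concave law. By Lemma \ref{lmm:ranks}(a), this law is within $o_p(1)$, in the L\'evy metric, of a centered normal law with bounded variance. Its mean is therefore $o_p(1)$. Subtracting this mean gives
\begin{equation}\label{eq:exp1}
\sqrt J(\hat X_{t,N}-\check X)=Z_J(\hat X_t)+o_p(1).
\end{equation}

\textbf{Step 2 (the order statistics).} We work on the event $n\ge J\,\P(t\in O)/2$, which belongs to $\Rk$ and has probability tending to one. Fix $u=\Phi(x)\in(0,1)$ and let $k=\lceil nu\rceil$. Then
$$
Q_k:=\sqrt J(U_{(k)}-k/n)=\phi(x)\,\G_JS_{\{t\},t,x}+o_p(1).
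$$
So $Q_k-\phi(x)Z_J(X_t)$ is observable. Being bounded in $L^2$, it differs by $o_p(1)$ from its conditional expectation given $\Rk$. Also $\E[Z_J(X_t)|\Rk]=o_p(1)$, by Lemma \ref{lmm:ranks}(a). Thus $Q_k-\E[Q_k|\Rk]=\phi(x)Z_J(X_t)+o_p(1)$.

The process $Q_{\lceil nu\rceil}$ is asymptotically equicontinuous in $L^1$, by Appendix \ref{sec:prelim}. By Jensen's inequality, so is its conditional expectation. The expansion is therefore uniform:
\begin{equation}\label{eq:exp2}
\max_{0<k<n}\big|\sqrt J(U_{(k)}-\check U_k)-\phi(\Phi^{-1}(k/n))Z_J(X_t)\big|=o_p(1).
\end{equation}

\textbf{Step 3 (proof of (i)).} Put $\check F=F_{\check f}$. On $[Y_{(k)},Y_{(k+1)})$ we have $\check F=\check U_k$, $\tilde F=k/n$ and $U_{(k)}\le F\le U_{(k+1)}$. By \eqref{eq:exp2} and the bound on the spacings,
$$
r_J(y):=\sqrt J(F-\check F)(y)-\phi(\Phi^{-1}(F(y)))Z_J(X_t)
$$
satisfies $\sup_y|r_J(y)|=o_p(1)$. Take $1/p<b<1/2$ in \eqref{eq:weighted}. Jensen's inequality gives $\sqrt J|\check F-\tilde F|\le O_p(1)\,\omega(\tilde F)$, and $\E\omega(\tilde F)\le\omega(F)$ by concavity. Also $\sqrt J\,\E|\tilde F-F|\le C\omega(F)$ and $\phi\circ\Phi^{-1}\le C\omega$. Since $\int_{|y|>y_0}\omega(F(y))dy\le Cy_0^{1-bp}$, we conclude that $\int|r_J|=o_p(1)$, uniformly over $\mathcal M$.

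By \eqref{eq:link} and the continuity of $\Upsilon'$, locally uniformly in $(x,r)\in\R\times(0,1)$,
\begin{align*}
\sqrt J(M_{\check f}-M_{f_t})(x,r)&=Z_J(X_t)\int\Upsilon'(F)\,\phi(\Phi^{-1}(F))\,dy+o_p(1)\\
&=Z_J(X_t)\,\partial_xM_{f_t}(x,r)+o_p(1).
\end{align*}
The last equality holds because the integrand is $-\partial_x\Upsilon(F)$. Evaluate this at $(\check X,\rho_N)$, and expand $M_{f_t}(\check X,\rho_N)$ using \eqref{eq:exp1}. We get
$$
\sqrt J(\check Y_t-\hat Y_{t,N})=\dot M\big(Z_J(X_t)-Z_J(\hat X_t)\big)+o_p(1)=\dot MZ_J+o_p(1).
$$
The statement about $\hat Y_t$ follows from \eqref{eq:disc}.

\textbf{Step 4 (proof of (ii)).} Put $c(s)=\la\bar\Pi^{-1}\zeta,X_s\ra$, and give $\theta$ the prior $N(0,A/J)$. As $f$ is fixed, the data are equivalent to the observed values of $X+\theta c$ and of the $X^j+\theta c$. Given the fragments, this is a Gaussian shift model with information
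$$
\sum_{j=0}^J\|\Pi_{\Delta_j\cap\pi_N}\bar\Pi^{-1}\zeta\|^2=J(v+o_p(1)).
$$
The posterior law of $\sqrt J\theta$ is thus normal with variance $(v+1/A)^{-1}+o_p(1)$. Under $f^\theta$,
$$
\hat Y_{t,N}=M_{f_t}\big(\mu_N(X+\theta c)+\theta d_N,\rho_N\big),\qquad d_N=c(t)-\mu_N(c)\to v,
$$
and $\mu_N(X+\theta c)$ is a function of the data. By the delta method, the posterior law of $\sqrt J\hat Y_{t,N}$ is within $o_p(1)$, in Kolmogorov distance, of a normal law with variance $\dot M^2v^2/(v+1/A)$. Among intervals of length $2y$, the centered one has the largest normal probability. Hence the lower limit of the Bayes probability of $\sqrt J|\bar Y-\hat Y_{t,N}|>y$ is at least $\P(\dot Mv(v+1/A)^{-1/2}|Z|>y)$. The prior mass of $|\theta|>J^{-1/4}$ tends to zero, and letting $A\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We choose $f$ at random, in a way that hides the values of $X$ next to the endpoint $e$. Fix $\kappa'\in(\frac3{2H+4},\kappa)$, and put $\tau=J^{-2\kappa'}$ and $b=(\tau^H/J)^{1/2}$. The set $D=\Delta_N\setminus\Delta^\tau$ has at most $2J\tau$ points. Let $f(s,\cdot)$ be the identity for $s\notin D$. For $s\in D$, let
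$$
f(s,x)=\tfrac12(x+kb+bV_{s,k}),\qquad kb\le x<(k+1)b,\quad k\in\mathbb Z,
$$
where the $V_{s,k}$ are independent and uniform on $[0,1]$. These maps are strictly increasing, so $\hat Y_t=\hat X_t$. They can be made continuous by modifying them on sets of arbitrarily small Gaussian measure, which does not affect the conclusion.

Put $\bar X_s=\E[X_s|\F_{\Delta^\tau}]$. For $s\in D$, we have $\E|X_s-\bar X_s|\le C\tau^H$ by Lemma \ref{lmm:basic}(b). Also, $\bar X_s$ is normal with variance near one, and independent of $X_s-\bar X_s$. Consider the event that, for every $s\in D$, the values $X_s$ and $\bar X_s$ lie in the same cell $[kb,(k+1)b)$, and that this cell contains no $X^j_s$. Its complement has probability at most $C|D|(\tau^H/b+Jb)$.

Condition on all the latent curves, and suppose that this event occurs. Then the variables $Y_s$, $s\in D$, are independent of each other and of the remaining data, and each is uniform on an interval of length $b/2$. Replacing $Y_s$ by $f(s,\bar X_s)$ shifts this interval by $|X_s-\bar X_s|/2$. Altogether, the replacement changes the joint law of the data and $\hat X_t$, in total variation, by at most
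$$
C|D|(\tau^H/b+Jb)\le CJ^{3/2-\kappa'(H+2)}\to0.
$$

The modified data and $\bar X_t$ are jointly independent of $\hat X_t-\bar X_t$. By Lemma \ref{lmm:weights}(c), this variable is normal with variance at least $c\tau$. So, averaged over $f$, the probability that $|\bar Y-\hat X_t|\le2J^{-\kappa}$ is at most $CJ^{\kappa'-\kappa}+o(1)$. This proves the first claim. The second follows from \eqref{eq:disc}, which holds for every $H$, since $\kappa<\frac12$.
\end{proof}

\end{document}
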